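# A Fourth-Root Law for Federated Linear Contextual Bandits with Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bandit learning promises that similar clients learn faster together than alone. When the clusters of similar clients are unknown, existing guarantees that beat the best independent learner require separated clusters or special contexts. We determine what is possible without these conditions. Consider $N$ clients in $M\ge2$ unknown clusters, each choosing for $T\ge d^4$ rounds among polynomially many arms in $\mathbb R^d$. Action sets are drawn from a common law that may change arbitrarily over time. Up to logarithmic factors, the minimax regret per client is
$$\sqrt{T\cdot\min\{d,\;M+Md/\sqrt N\}}.$$
The gain from collaboration therefore grows as $N^{1/4}$, where known clusters would give $N^{1/2}$. Our algorithm uses the population to measure the error of a shared predictor, and explores where that error is large. We also obtain the optimal regret $\sqrt{MT}$ per client for large populations under arbitrary oblivious client-specific contexts, and give a polynomial-time variant for a fixed action set.

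## 1 Introduction

Linear contextual bandits are a standard model of recommendation. A client that chooses among polynomially many $d$-dimensional arms can achieve regret $\tilde O(\sqrt{dT})$ alone (Auer, 2002; Chu et al., 2011). If $N$ clients form $M$ known clusters, pooling within clusters lowers the average to $\tilde O(\sqrt{dMT/N})$. Federated bandit learning seeks this gain while raw observations stay with the clients.

In practice the clusters are unknown. Blaser, Li and Wang (2024) recover them with a homogeneity test and then pool within each. Their analysis, like that of Gentile et al. (2014), needs a gap between clusters and a lower bound on the eigenvalues of the context covariance. Gentile et al. asked whether the statistical assumptions on contexts can be removed. To our knowledge, no bound for general finite action sets improves on independent learning without such conditions. The known lower bound is only of order $\sqrt{(M+Md/N)T}$ per client (Yang et al., 2021). For constant $M$ and $N=d$, the answer could thus lie anywhere between $\sqrt T$ and $\sqrt{dT}$.

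We close this gap. In the example the answer is $d^{1/4}\sqrt T$, so neither bound was tight. The reason is that opposite preferences cancel in the population average. Their existence is then visible only in second moments, and a cluster of $n$ clients must overcome fluctuations of order $\sqrt N$. In the worst case, clusters smaller than $\sqrt N$ gain nothing from collaboration when $N\le d^2$.

The upper bound faces two challenges. First, the clusters may be impossible to identify. Second, a predictor with small average error can be wrong about the best arm, and the usual conversion from average to pointwise error costs a factor $d$. We address both with an *audit*, which estimates the population's squared prediction error on each arm. The half of the arms with the largest estimated error is passed to a new predictor. After logarithmically many steps, every arm has been predicted well by some predictor in the chain.

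## 2 Related Work

**Federated Linear Contextual Bandits:** Wang et al. (2020) use event-triggered communication for identical clients, and we use a trigger of the same kind. Blaser et al. (2024) obtain leading regret $\tilde O(d\sqrt{MNT})$ for clustered clients, plus a term that diverges as the gap or the minimum eigenvalue vanishes. Huang et al. (2025) find the optimal regret for a Gaussian population of clients, which has no clusters.

**Collaborative Bandits:** Li et al. (2025) weaken the context assumptions of online clustering, but retain a gap and either an eigenvalue bound or random smoothing. For parameters of rank $M$, Hu et al. (2021) prove $\tilde O(N\sqrt{dMT}+d\sqrt{MNT})$ on arbitrary action sets. With finitely many arms this does not beat independent learning. Yang et al. (2021) and Cella et al. (2023) achieve $\tilde O(N\sqrt{MT}+\sqrt{dMNT})$ for well-conditioned random arms. For orthogonal arms and randomly arriving users, Lu and Zhang (2026) obtain the same rate without separation, improving on Pal et al. (2023) and Lee et al. (2023). Our lower bound shows that this rate fails for general features. Duong et al. (2026) treat sequential tasks on ellipsoids.

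**Techniques:** We build on the independent layers of Auer (2002) and on inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Kong and Valiant (2018) showed that a prediction error can be cheaper to estimate than to remove, and Foster et al. (2019) used this for bandit model selection. Our lower bound adapts the sign mixtures of signal detection (Ingster and Suslina, 2003) and is related to bandit phase retrieval (Lattimore and Hao, 2021). The efficient variant uses split-sample spectral estimation (Kong et al., 2020) and sparse covers (Awerbuch and Peleg, 1990). Like Lee et al. (2023), it learns small clusters to coarser accuracy.

## 3 Methodology

We first describe the setting and the algorithm, then state the bounds, and finally give an efficient variant.

### 3.1 Problem Setting

In round $t\in[T]$, every client $i\in[N]$ receives a set $\mathcal A_{t,i}$ of at most $K$ vectors in the unit ball of $\mathbb R^d$. The sets are drawn independently from unknown laws $\mathcal D_{t,i}$ fixed in advance. Point masses are allowed, so every oblivious adversary is covered.

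The clients act simultaneously. Client $i$ chooses $x_{t,i}\in\mathcal A_{t,i}$ and observes $y_{t,i}=\mu_i(x_{t,i})+\eta_{t,i}$, where $\mu_i(x)=\langle x,\theta_i\rangle$ and $\|\theta_i\|\le1$. The noise variables are i.i.d., centered, $1$-sub-Gaussian and independent of the action sets. Let $\mathrm{gap}_i(x)$ be the best mean reward in the current set minus $\mu_i(x)$. The regrets are
$$R_{T,i}=\mathbb E\sum_t\mathrm{gap}_i(x_{t,i}),\qquad R_T=\sum_iR_{T,i}.$$
Clients communicate through a server, and communication cost is the number of scalars sent.

**Assumption 1 (Clusters).** The parameters $\theta_1,\dots,\theta_N$ take at most $M\le N$ distinct values.

**Assumption 2 (Common context law).** For each $t$, the law $\mathcal D_{t,i}$ does not depend on $i$.

Assumption 1 holds throughout. Assumption 2 includes i.i.d. contexts with any covariance, and any adversarial sequence shown to all clients. Theorem 6 drops it.

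The learner knows $M$, $K$ and $T$. We write $n_i$ for the unknown size of client $i$'s cluster, $\Gamma=N+Md$, and $\|x\|_V^2=x^\top Vx$. The notation $\tilde O$ hides powers of $\log(eNTKd)$.

### 3.2 Algorithm: AuditFedBandit

The algorithm has one parameter $B\ge1$. Put
$$\Delta=B/T,\quad\gamma=B/d,\quad\lambda=1/N,\quad H=\lfloor\log_2K\rfloor+1,\quad J=\lceil\log_2(T+1)\rceil.$$
There are *stages* $k=1,\dots,JH$, arranged in $J$ *levels* of $H$ consecutive stages. A stage $k$ of level $s$ has rate $p_k=2^{s-1}/(5H(2^J-1))$.

For each stage, client $j$ keeps a training set ($r=0$) and two audit sets ($r=1,2$). These are summarized by $V_j^r=\lambda I+\sum xx^\top$ and $b_j^r=\sum xy$. Decisions use only the summaries last published by the server. We omit the stage index when it is clear, and break ties between arms lexicographically.

**Prediction.** Let $\mathcal N$ be a $1/(NT)$-net of the unit ball, contained in the ball, with $|\mathcal N|\le(3NT)^d$. Let $\mathcal F\subset\mathcal N^N$ consist of the tuples with at most $M$ distinct entries. Then $\log|\mathcal F|=\tilde O(\Gamma)$. Each stage has a distribution on $\mathcal F$,
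$$q(f)\propto\exp\Big(-\tfrac14\sum_j\sum_{(x,y)}(y-\langle x,f_j\rangle)^2\Big),$$
where the inner sum is over client $j$'s published training samples. This distribution depends only on the summaries. The prediction $\hat\mu_j(x)$ is the lower median of $\langle x,f_j\rangle$ under $q$.

For any action set $\mathcal A$ and any client $j$, define
$$w_j(x)=\max_{r=1,2}\|x\|^2_{(V_j^r)^{-1}},\qquad U_j=\max_{x\in\mathcal A}\{\hat\mu_j(x)+\gamma w_j(x)\},\qquad h_j(x)=\Delta+U_j-\hat\mu_j(x).$$
Let $a_j^k$ attain $U_j$, and let $a_j^0$ be the first arm of $\mathcal A$. For every $x\in\mathcal A$,
$$h_j(x)\ge\Delta+\gamma w_j(x).\tag{1}$$

**Audit.** Client $i$ passes a shortlist $S_i^k$ through the stages. At the first stage of each level the shortlist is the whole action set. Stage $k$ scores its arms, keeps the $\lfloor|S_i^k|/2\rfloor$ with highest score, and *retires* the others. Thus every arm is retired once in each level. We use one of two scores.

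The *population score* is
$$\hat A(x)=\sum_{j=1}^N\frac{(\langle x,\hat\theta_j^1\rangle-\hat\mu_j(x))(\langle x,\hat\theta_j^2\rangle-\hat\mu_j(x))}{h_j(x)},\qquad\hat\theta_j^r=(V_j^r)^{-1}b_j^r.$$
Every $h_j$ here is evaluated on client $i$'s action set. The shortlists therefore depend on the action set, but not on which client holds it.

The *subspace score* is used only in Theorem 6 and requires the noise variance $\sigma^2$. For a subspace $W$, let $P_{j,W}$ be the orthogonal projection onto $(V_j^1)^{1/2}W$. Among the spans of $M$ points of $\mathcal N$, let $\hat W$ maximize
$$\sum_j\Big(\|P_{j,W}(V_j^1)^{-1/2}b_j^1\|^2-\sigma^2\operatorname{tr}\big[P_{j,W}(I-\lambda(V_j^1)^{-1})\big]\Big).\tag{2}$$
Put $\psi(x)=(\hat\mu_i(x),P_{\hat W}x)/\sqrt{h_i(x)}$, where $P_{\hat W}$ projects onto $\hat W$. The score is $\psi(x)^\top Q^+\psi(x)$, where $Q^+$ is the pseudoinverse of the average of $\psi\psi^\top$ over $S_i^k$.

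**Communication Protocol.** Let $\beta=16\log(3|\mathcal F|T)+4$. A client triggers a stage when one of its three current matrices for that stage violates $V\preceq(1+1/\beta)V^{\rm published}$. The server then collects that stage's summaries and publishes the same table to all clients.

**Algorithm 1: AuditFedBandit.** In each round, each client $i$ does the following.

1. Compute $a_i^k$ and $S_i^k$ on $\mathcal A_{t,i}$ for all $k$.
2. Independently draw a stage $k$ and one of five tasks. Each of the five pairs with stage $k$ has probability $p_k$.
   - *Task 1:* play $a_i^{k-1}$ and add the sample to stage $k$'s training set.
   - *Task 2:* play $a_i^k$ and add the sample to that training set.
   - *Task 3:* draw $x$ uniformly from $S_i^k$. With probability $\Delta/h_i(x)$, play it and add the sample to that training set. Otherwise, or if $S_i^k$ is empty, play $a_i^k$ and discard the sample.
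   - *Tasks 4 and 5:* play $a_i^k$ and add the sample to stage $k$'s audit set 1 or 2, respectively.
3. Check the trigger. Triggered stages are published before the next round.

### 3.3 Theoretical Results

Fix a round and a stage. Define the prediction error $e_j=\mu_j-\hat\mu_j$ and its weighted square $\rho_j=e_j^2/h_j$. Let $\bar\rho_j$ be the average of $\rho_j$ over $S_j^k$, or zero if that set is empty. The first lemma bounds the error on any retired arm by an average error.

**Lemma 1 (Audit Accuracy).** For each round $t$ and stage $k$, the following holds with probability at least $1-1/(NT)$.

(a) With the population score, evaluate all clients on $\mathcal A_{t,1}$. Every arm $x$ retired at stage $k$ satisfies
$$\sum_j\rho_j(x)\le6\sum_j\bar\rho_j+\tilde O(\sqrt N/\gamma).$$

(b) With the subspace score, evaluate each client on its own action set. Then
$$\sum_j\max_{x\text{ retired by }j\text{ at }k}\rho_j(x)\le O(M)\sum_j\bar\rho_j+\tilde O\big(M^2(\sqrt{Nd}+d)/\gamma\big),$$
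where an empty maximum is zero.

The proof is in Appendix B. Training controls the averages. Let $\mathbb E_t$ denote expectation given the rounds before $t$. With each client on its own action set, put
$$L_j=e_j(a_j^{k-1})^2+e_j(a_j^k)^2+\Delta\bar\rho_j,\qquad\bar L_t^k=\sum_j\mathbb E_tL_j.$$

**Lemma 2 (Training Error).** For each stage, $\mathbb E\sum_t\min\{1,p_k\bar L_t^k\}=\tilde O(\Gamma)$.

We prove this in Appendix C, and combine the two lemmas in Appendix D.

**Theorem 3 (Regret and Communication Cost).** Under Assumption 2, Algorithm 1 with the population score guarantees, for every client $i$,
$$R_{T,i}=\tilde O\Big(B+\frac TB\cdot\frac{N+Md+d\sqrt N}{n_i}+\Gamma\Big).$$
It makes $\tilde O(Nd\Gamma)$ publications and sends $\tilde O(N^3d^3\Gamma)$ scalars.

**Remark.** In the numerator, $N$ pays for the cluster labels, $Md$ for the cluster parameters, and $d\sqrt N$ for the audit. The final term comes from simultaneous play. It depends on $T$ only through logarithms, as does the communication cost.

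The next theorem, proved in Appendix E, shows that the audit term is necessary. Let
$$D=\min\{d,\;M+Md/\sqrt N\}.$$

**Theorem 4 (Lower Bound).** Let $T\ge d\ge2$, $K\ge d^4$, and let the noise be standard Gaussian. The following hold for every algorithm, even with unlimited communication and one fixed action set.

(a) If $2\le M\le N$, some instance with at most $M$ clusters has $R_T=\Omega(N\sqrt{DT})$.

(b) If $d\ge289$ and the integer $n$ satisfies $4\le4n\le N\le d^2$, some instance with at most three clusters has a client $i$ with $n_i\ge n$ and
$$R_{T,i}=\Omega\Big(\sqrt{dT\min\{1,\sqrt N/n\}}\Big).$$

For $n\ge\sqrt N$, Theorem 3 with $B^2=Td\sqrt N/n$ matches part (b), up to logarithms and the additive $\Gamma$. For total regret we obtain our main result.

**Corollary 5 (Minimax Regret).** Let $d\ge2$, $2\le M\le N$ and $K,T\ge d^4$. Under Assumption 2, the minimax regret is $\tilde\Theta(N\sqrt{DT})$.

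For $M\le d$ there are three cases. **Case 1 - Few clients:** If $N\le M^2$, the rate is $N\sqrt{dT}$, and independent learning is optimal. **Case 2 - Intermediate populations:** If $M^2\le N\le d^2$, the rate is $N^{3/4}\sqrt{MdT}$. This exceeds the rate for known clusters by a factor $N^{1/4}$. **Case 3 - Many clients:** If $N\ge d^2$, the rate is $N\sqrt{MT}$, as if the $M$ parameters were given.

The last rate survives, for larger populations, when Assumption 2 is removed.

**Theorem 6 (Arbitrary Oblivious Contexts).** Let the laws $\mathcal D_{t,i}$ be arbitrary and let $\sigma^2$ be known. Put $D'=M+M^2d^{3/2}/\sqrt N+M^2d^2/N$. With the subspace score and $B=\sqrt{D'T}$, Algorithm 1 has
$$R_T=\tilde O(N\sqrt{D'T}+N\Gamma)$$
and the communication cost of Theorem 3. If $N\ge M^2d^3$, running it on disjoint cells of clients gives $R_T=\tilde O(N\sqrt{MT}+NM^2d^3)$.

By Theorem 4, the leading term $N\sqrt{MT}$ is optimal for $2\le M\le d$.

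### 3.4 Computational Enhancements: AuditFedBandit-E

Algorithm 1 sums over the exponentially large class $\mathcal F$. For one fixed, known action set, which is the setting of our lower bound, an eigendecomposition can replace this sum.

The server keeps a vector $g_j$ of estimated gaps for each client, initially zero. Let $\kappa=16\log_2N+14$. Phase $s=0,1,\dots$ uses $\epsilon=2^{1-s}$ and $m=B/\epsilon$, and has three steps.

**Grouping.** Measure distances between clients by $\|g_i-g_j\|_\infty$. Form at most $1+\log_2N$ families, each made of disjoint groups of diameter at most $(8\log_2N+4)\epsilon$. The $2\epsilon$-ball around each client must lie in some group, called its home group. Appendix F gives the construction.

**Estimation.** Put $S_j=\{x:g_j(x)\le(\kappa/2+1)\epsilon\}$. Families take turns, and an idle client $j$ plays an arm with $g_j=0$. Each group $G$ starts with $S=\bigcup_{j\in G}S_j$ and repeats the following pass until $S$ is empty.

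1. Apply Lemma 10 to the vectors $(x,1)/\sqrt{|S|}$, $x\in S$, to obtain weights $\omega_x$. The design pulls each $x$ exactly $\lceil m\omega_x\rceil$ times. Let $V$ be its Gram matrix on $\operatorname{span}S$, and let $u_x=V^{-1/2}x$.
2. Each member runs the design four times and uploads its reward sums. This gives $z_j^r=V^{-1/2}\sum xy$ for $r=1,\dots,4$.
3. Let $P$ project onto the top $\min\{M,\operatorname{rank}V\}$ eigenvectors of the symmetric part of $\sum_{j\in G}z_j^1(z_j^2)^\top$. With $P^\perp=I-P$, put $\hat A(x)=\sum_{j\in G}\langle P^\perp u_x,z_j^3\rangle\langle P^\perp u_x,z_j^4\rangle$.
4. Remove each $x$ for which $\|u_x\|^2$, $\|Pu_x\|^2$ and $|\hat A(x)|$ are all at most six times their averages over $S$. For these arms set $\hat\mu_j(x)=\langle Pu_x,z_j^3\rangle$.

**Update.** Using the home group's estimates, set $g_j(x)=\min\{\max_{S_j}\hat\mu_j-\hat\mu_j(x),\;\kappa\epsilon/2\}$ on $S_j$, and $g_j(x)=\kappa\epsilon/2$ elsewhere.

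**Theorem 7 (Efficient Collaboration).** For a fixed action set, this algorithm runs in polynomial time, uses $\tilde O(1)$ communication rounds, and sends $\tilde O(Nd)$ scalars. Every client has
$$R_{T,i}=\tilde O(B+d+TD_i/B),\qquad D_i=M+\frac{d\sqrt N+M\sqrt{Nd}+Md}{n_i}.$$
If $M^2\le\min\{d,N\}$, the choice $B=\sqrt{DT}$ gives $R_T=\tilde O(N\sqrt{DT}+Nd)$.

## 4 Conclusion

Without separation or context regularity, unknown clusters reduce the gain from collaboration from a square root of the population size to a fourth root. Our upper and lower bounds match up to logarithms whenever the clients share a context law.

Several questions remain. Algorithm 1 takes exponential time and shows each client's summaries to the others. The efficient variant needs a fixed action set. The lower bound uses up to $d^4$ arms, and fewer arms can permit better rates. For client-specific contexts, our bounds do not match at intermediate population sizes.

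## Appendix A. Technical Lemmas

**Lemma 8 (Abbasi-Yadkori et al., 2011, Lemma 11).** If $\|x_s\|\le1$ and $V_s=\lambda I+\sum_{r\le s}x_rx_r^\top$, then $\sum_{s\le T}\min\{1,\|x_s\|^2_{V_{s-1}^{-1}}\}\le2d\log(1+T/\lambda)$.

**Lemma 9 (Hanson–Wright; Rudelson and Vershynin, 2013).** Let $\eta$ have independent centered $1$-sub-Gaussian entries. For any fixed matrix $Q$, with probability at least $1-2e^{-u}$,
$$|\eta^\top Q\eta-\mathbb E\eta^\top Q\eta|=O(\|Q\|_F\sqrt u+\|Q\|u).$$

**Lemma 10 (Batson et al., 2012).** Given vectors $v_x\in\mathbb R^n$, one can find in polynomial time weights $\omega_x\ge0$, at most $4n$ of them nonzero, with $\sum v_xv_x^\top\preceq\sum\omega_xv_xv_x^\top\preceq9\sum v_xv_x^\top$.

**Lemma 11.** Fix $v,c^1,c^2\in\mathbb R^N$ with $\|c^r\|\le\tau$. Let the $2N$ entries of $\xi^1,\xi^2$ be independent, centered and $\tau$-sub-Gaussian. With $u=\log(2N/\delta)$, with probability at least $1-\delta$,
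$$\big|\langle v+c^1+\xi^1,\;v+c^2+\xi^2\rangle-\|v\|^2\big|\le\tfrac12\|v\|^2+O(\tau^2\sqrt N\,u).$$

*Proof.* Expand the product. The deterministic error is at most $2\tau\|v\|+\tau^2$. The terms linear in the noise are $O(\tau(\|v\|+\tau)\sqrt u)$. Also $\|\xi^2\|=O(\tau\sqrt{Nu})$, and given $\xi^2$ we have $|\langle\xi^1,\xi^2\rangle|=O(\tau\|\xi^2\|\sqrt u)$. A union bound and the AM–GM inequality finish the proof. ∎

## Appendix B. Proof of Lemma 1

Let $\mathcal G_k$ record all action sets, all internal random draws, and the noise of all plays assigned to stages before $k$. No stage reads the data of a later stage. The audit rewards of stage $k$ affect only which arms it retires, and hence only the plays of later stages. Therefore:

> **(I)** The plays, predictions, shortlists $S_j^k$, Gram matrices and publication times of stage $k$ are determined by $\mathcal G_k$ and that stage's previously published training rewards.

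Condition on $\mathcal G_k$ and on all training noise of stage $k$. By (I), the functions $e_j,h_j$ and the audit designs are fixed. The audit noise of stage $k$ remains independent with its original law.

**Part (a).** Fix an arm $x$. Let $v_j=e_j(x)/\sqrt{h_j(x)}$ and $A(x)=\|v\|^2=\sum_j\rho_j(x)$. Separating ridge bias from noise gives
$$\frac{\langle x,\hat\theta_j^r\rangle-\hat\mu_j(x)}{\sqrt{h_j(x)}}=v_j+c_j^r+\xi_j^r,\qquad c_j^r=-\frac{\lambda x^\top(V_j^r)^{-1}\theta_j}{\sqrt{h_j(x)}}.$$
By (1), $|c_j^r|\le\sqrt{\lambda/\gamma}$, so $\|c^r\|\le\gamma^{-1/2}$. Also by (1), $\xi_j^r$ is $\gamma^{-1/2}$-sub-Gaussian. Lemma 11 and a union bound give $|\hat A-A|\le A/2+\zeta$ on all arms, with $\zeta=\tilde O(\sqrt N/\gamma)$.

If $x$ is retired, at least half of the shortlisted arms $x'$ have $\hat A(x')\ge\hat A(x)$. For each of them,
$$A(x)\le2\hat A(x)+2\zeta\le3A(x')+4\zeta.$$
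Their average value of $A$ is at most twice the average over the shortlist. This proves (a).

**Part (b).** Write $V_j=V_j^1$. Then $V_j^{-1/2}b_j^1=\phi_j+\xi_j$, where
$$\phi_j=V_j^{1/2}\theta_j-\lambda V_j^{-1/2}\theta_j,\qquad\xi_j=V_j^{-1/2}\sum x\eta.$$
The vector $\xi_j$ is $1$-sub-Gaussian in every direction and has covariance $\sigma^2(I-\lambda V_j^{-1})$. Put $F(W)=\sum_j\|P_{j,W}^\perp\phi_j\|^2$. Up to a term independent of $W$, the objective (2) equals
$$-F(W)-2\sum_j\langle P_{j,W}^\perp\phi_j,\xi_j\rangle+\sum_j\big(\|P_{j,W}\xi_j\|^2-\mathbb E\|P_{j,W}\xi_j\|^2\big).$$
The last sum is a centered quadratic form in the noise, whose matrix has norm at most $1$ and rank at most $NM$. Take a union bound over the $|\mathcal N|^M$ candidates, with $u=\tilde O(Md)$. The middle term is $O(\sqrt{uF(W)})$, and by Lemma 9 the last is $O(\sqrt{NMu}+u)$.

Let $W^*$ be spanned by net points nearest to the true parameters. Then $\|P_{j,W^*}^\perp\phi_j\|\le\sqrt\lambda+\sqrt{T+1}/(NT)$, so $F(W^*)=O(1)$. Comparing $\hat W$ with $W^*$ yields $F(\hat W)=O(\sqrt{NMu}+u)$. Put $r_j=\min_{v\in\hat W}\|\theta_j-v\|_{V_j}$. Since $r_j\le\|P_{j,\hat W}^\perp\phi_j\|+\sqrt\lambda$,
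$$\sum_jr_j^2=\tilde O(M\sqrt{Nd}+Md).\tag{3}$$

Fix $j$, let $v$ attain $r_j$, and put $c=(-1,v)$. By Cauchy–Schwarz and (1), every arm satisfies
$$\big|e_j(x)/\sqrt{h_j(x)}-\langle c,\psi(x)\rangle\big|\le r_j/\sqrt\gamma.$$
The scores average to $\operatorname{rank}Q\le M+1$, so a retired arm has score at most $2(M+1)$. For such an arm, $\langle c,\psi(x)\rangle^2\le2(M+1)c^\top Qc$. Since $c^\top Qc\le2\bar\rho_j+2r_j^2/\gamma$, we obtain $\rho_j(x)\le O(M)(\bar\rho_j+r_j^2/\gamma)$. Sum over $j$ and use (3). ∎

## Appendix C. Proof of Lemma 2

Fix a stage $k$. Its publications divide time into batches $\nu=1,2,\dots$. Within a batch, $q$ and $\hat\mu$ are constant. For a training sample $(x,y)$ of client $j$, write $e=e_j(x)$ and $\delta_f=\langle x,\theta_j-f_j\rangle$. Let $f^*\in\mathcal F$ round the true parameters to the net. Then $\sum\delta_{f^*}^2\le1$ over the whole run.

**The median.** For any collection of samples in one batch, put $Y=\sum e^2$ and $Y(f)=\sum\delta_f^2$. Since $\hat\mu$ is a median, each sample has $q(|\delta_f|\ge|e|)\ge1/2$. The share of $Y$ carried by samples with $|\delta_f|\ge|e|$ lies in $[0,1]$ and has mean at least $1/2$. Hence
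$$q\big(Y(f)\ge Y/4\big)\ge1/3.\tag{4}$$

**Error per batch.** Let $Y_\nu$ and $Y_\nu(f)$ refer to all of batch $\nu$. Let $\Lambda_\nu(f)=\frac14\sum(\delta_f^2+2\eta\delta_f)$, summed over the first $\nu$ batches, and let $\Phi_\nu=|\mathcal F|^{-1}\sum_fe^{-\Lambda_\nu(f)}$. During batch $\nu$ we have $q\propto e^{-\Lambda_{\nu-1}}$.

Condition on $\mathcal G_k$ and on the training rewards of earlier batches. By (I), the design and endpoint of batch $\nu$ are fixed, and its noise is fresh. The inequality $-\log z\ge1-z$ and sub-Gaussianity give, under this conditioning,
$$\mathbb E\Big[-\log\frac{\Phi_\nu}{\Phi_{\nu-1}}\Big]\ge\mathbb E_{f\sim q}\big[1-e^{-Y_\nu(f)/8}\big]\ge\frac19\mathbb E_{f\sim q}\min\{1,Y_\nu(f)\}\ge\frac{\min\{1,Y_\nu\}}{108}.$$
The last step uses (4). At the end of the run, $-\log\Phi\le\log|\mathcal F|+\Lambda(f^*)$ and $\mathbb E\Lambda(f^*)\le1$. Telescoping yields
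$$\mathbb E\sum_\nu\min\{1,Y_\nu\}\le108(\log|\mathcal F|+1).\tag{5}$$

**Error within a batch.** As samples arrive, both $\exp(-\Lambda(f)+\frac18\sum\delta_f^2)$ and $\exp(\Lambda(f^*)-\frac38\sum\delta_{f^*}^2)$ are supermartingales. By Ville's inequality, with probability at least $1-2/T$, all $f$ satisfy at all publication times
$$q(f)\le e^{\Lambda(f^*)-\Lambda(f)}\le e^{3/8}|\mathcal F|T^2\exp\Big(-\tfrac18\sum\delta_f^2\Big).$$
On this event, the tuples with $\sum\delta_f^2>\beta-4$ have total mass less than $1/3$. The ridge terms add at most $4N\lambda=4$. So more than $2/3$ of the mass satisfies $\sum_j\|f_j-\theta_j\|^2_{V_j^0}\le\beta$ for the published matrices.

Let $Y_\nu^-$ and $Y_\nu^-(f)$ omit the last round of the batch. No trigger fired before that round, so the Gram matrix of client $j$'s remaining samples is at most $V_j^0/\beta$. Thus $Y_\nu^-(f)\le1$ with $q$-probability greater than $2/3$. By (4), $Y_\nu^-\le4$.

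Let $X_t$ be the sum of $e^2$ over the stage's training samples in round $t$. On the same event,
$$\sum_{t\in\text{batch }\nu}\min\{1,X_t\}\le Y_\nu^-+\min\{1,Y_\nu\}\le5\min\{1,Y_\nu\}.$$
The complementary event contributes at most $2$ in expectation. By (5), $\mathbb E\sum_t\min\{1,X_t\}=\tilde O(\Gamma)$.

**Conditional means.** Tasks 1–3 give $\mathbb E_tX_t=p_k\bar L_t^k$. Given the past, $X_t$ is a sum of $N$ independent variables in $[0,4]$. Since $e^{-z/4}\le1-z/8$ on that interval,
$$\mathbb E_t\min\{1,X_t\}\ge1-\mathbb E_te^{-X_t/4}\ge1-e^{-\mathbb E_tX_t/8}\ge\tfrac19\min\{1,p_k\bar L_t^k\}.$$
Summing over $t$ proves the lemma. ∎

## Appendix D. Proofs of Theorems 3 and 6 and Corollary 5

### D.1 Regret along the chain

Fix a round and a client $j$, and omit the index $j$. Let $x^*$ be the lexicographically first optimal arm. For each stage define
$$Z^k=L/\Delta+\rho(x^*)\mathbf 1\{x^*\text{ is retired at }k\},\qquad\varepsilon^k=\Delta+\gamma w(a^k)+Z^k.$$
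We use $U=\mu(a^k)-e(a^k)+\gamma w(a^k)$ and $|e|\le\Delta/4+e^2/\Delta$ to derive three inequalities.

First, $\mu(a^{k-1})\le U+e(a^{k-1})$. Therefore
$$\mathrm{gap}(a^k)\le\mathrm{gap}(a^{k-1})+\varepsilon^k.\tag{6}$$

Second, $\mu(x^*)-U=\Delta+e(x^*)-h(x^*)\le\Delta+\rho(x^*)/4$. Therefore
$$\mathrm{gap}(a^k)\le2\varepsilon^k\quad\text{if }x^*\text{ is retired at }k.\tag{7}$$

Third, $\mu(a^k)-\mu(x)\le h(x)+|e(a^k)|+|e(x)|$, and $\Delta|e(x)|/h(x)\le\Delta/4+\rho(x)$. So the expected gap of Task 3 is at most
$$\mathrm{gap}(a^k)+\Delta+|e(a^k)|+\Delta/4+\bar\rho\le\mathrm{gap}(a^k)+2\varepsilon^k.\tag{8}$$

Consider a task of level $s\ge2$. The arm $x^*$ is retired at some stage of level $s-1$. Apply (7) there, then (6) along the chain, and then (8) if needed. Gaps are also at most $2$. The task's expected gap is thus at most $4\sum\min\{1,\varepsilon^k\}$, summed over the stages of levels $s-1$ and $s$.

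The level containing $k$ is chosen with probability $5Hp_k$, and the next level with probability $10Hp_k$. Level 1 has probability at most $1/T$. Restoring the indices,
$$R_{T,j}\le2+60H\sum_kp_k\sum_t\mathbb E\min\{1,\varepsilon_{t,j}^k\}.\tag{9}$$

### D.2 Summing the errors

Fix $k$. The term $\Delta$ in $\varepsilon^k$ contributes at most $T\Delta=B$.

Next, $a_j^k$ enters each audit set with probability $p_k$. At the start of each round, every current Gram matrix is at most twice its published version. Lemma 8 therefore gives
$$p_k\sum_t\mathbb E\min\{1,\gamma w_j(a_j^k)\}\le8(1+\gamma)d\log(1+NT)=\tilde O(B+d).$$

It remains to bound $Z^k$. Let $\pi_t$ be the conditional probability, given the past, that Lemma 1 fails. Then $\mathbb E\pi_t\le1/(NT)$. We claim that
$$\sum_{j\in C}\mathbb E_t\min\{1,Z_j^k\}\le c_0\bar L_t^k/\Delta+\zeta+N\pi_t\tag{10}$$
in each of the following two cases.

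- **Theorem 3:** $C$ is one cluster, $c_0=7$ and $\zeta=\tilde O(\sqrt N/\gamma)$. Given the past, $Z_j^k$ and $L_j$ are fixed functions of an action set. By Assumption 2, evaluating all of them on $\mathcal A_{t,1}$ leaves their individual laws unchanged. On this set the members of $C$ have the same $x^*$ and the same shortlists. Apply Lemma 1(a) to $x^*$ and use $\bar\rho_j\le L_j/\Delta$.
- **Theorem 6:** $C=[N]$, $c_0=O(M)$ and $\zeta=\tilde O(M^2(\sqrt{Nd}+d)/\gamma)$. Apply Lemma 1(b) and use $\bar\rho_j\le L_j/\Delta$.

The left side of (10) is also at most $|C|$. Use this bound when $p_k\bar L_t^k>1$, and (10) otherwise. Then
$$p_k\sum_{j\in C}\mathbb E_t\min\{1,Z_j^k\}\le(|C|+c_0/\Delta)\min\{1,p_k\bar L_t^k\}+\zeta+N\pi_t.$$
Sum over $t$, apply Lemma 2, and substitute into (9). There are $\tilde O(1)$ stages, so
$$\sum_{j\in C}R_{T,j}=\tilde O\big(|C|(B+\Gamma)+c_0T\Gamma/B+T\zeta\big).\tag{11}$$

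In Theorem 3, $T\zeta=\tilde O(Td\sqrt N/B)$. The algorithm treats clients symmetrically. Members of a cluster have the same parameter, context law and noise law, so they have equal expected regret. Dividing (11) by $|C|=n_i$ proves the regret bound.

In Theorem 6, (11) is $\tilde O(NB+N\Gamma+NTD'/B)$, which gives the first bound. For the second, use cells of between $M^2d^3$ and $2M^2d^3$ clients. In each cell, $D'\le3M$ and $\Gamma=O(M^2d^3)$.

### D.3 Communication cost

Each publication raises the log-determinant of one of the stage's $3N$ matrices by at least $\log(1+1/\beta)$. Each log-determinant grows by at most $d\log(1+NT)$ in total. Hence there are $\tilde O(Nd\beta)=\tilde O(Nd\Gamma)$ publications. Each sends $O(Nd^2)$ scalars to each of $N$ clients. This completes both theorems. ∎

### D.4 Minimax regret

The lower bound in Corollary 5 is Theorem 4(a). For the upper bound, suppose first that $M\ge\min\{d,\sqrt N\}$, so that $D=d$. Let every client learn alone. Theorem 3 with $N=M=1$ and $B=\sqrt{dT}$ gives each regret $\tilde O(\sqrt{dT})$.

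Otherwise put $N_0=\min\{N,d^2\}$, and split the clients into cells of size $N'\in[N_0,2N_0]$. In a cell, $N'+Md\le3d\sqrt{N'}$ and $\sum_i1/n_i\le M$. Take $B^2=TMd/\sqrt{N'}$, which is at most $2DT$. By Theorem 3, the cell's regret is $\tilde O(N'(B+d^2))$. Finally, $d^2\le\sqrt T$. ∎

## Appendix E. Proof of Theorem 4

### E.1 The cost of learning a label

This part is the standard argument of Auer et al. (2002). Let $k=\min\{M,d\}$, use the arms $e_1,\dots,e_k$, and put $\epsilon=\frac12\sqrt{k/T}$. Give each client the parameter $\epsilon e_m$ for an independent uniform $m$.

Fix a client and let $T_m$ count its pulls of $e_m$. Let $\mathbb E_m$ and $\mathbb E_0$ refer to that client having parameter $\epsilon e_m$ and $0$. Pinsker's inequality gives $\mathbb E_mT_m\le\mathbb E_0T_m+\frac12T\epsilon\sqrt{\mathbb E_0T_m}$. The average over $m$ is at most $T/k+T/4\le3T/4$. Hence some instance has
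$$R_T\ge N\epsilon T/4=\Omega\big(N\sqrt{T\min\{M,d\}}\big).\tag{12}$$
This proves (a) when $N>d^2$ or $d<289$. From now on assume $N\le d^2$ and $d\ge289$.

### E.2 Hiding an arm with random signs

Let $p\ge17$ be the largest prime with $p^2\le d$. By Bertrand's postulate, $d<4p^2$. Following DeVore (2007), associate to each polynomial over $\mathbb F_p$ of degree at most $7$ the indicator vector of its graph, divided by $\sqrt p$. These $p^8\le d^4$ unit vectors form the action set. Their pairwise inner products lie in $[0,7/p]$.

Choose $k$ and $\alpha$ with either $k\alpha\le1/2$ or $(k,\alpha)=(1,1)$. Put
$$s=\min\Big\{1,\frac1{8\alpha\sqrt N}\Big\},\qquad\epsilon^2=\frac{sp^2}{50T}\le1.$$
Draw arms $v_1,\dots,v_k$ independently and uniformly. Each client independently receives each type $(m,\pm)$ with probability $\alpha/2$, and then has parameter $\pm\epsilon v_m$. With the remaining probability its parameter is zero. Let $E_m$ be the event that no client pulls $v_m$ more than $T/p^2$ times.

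**Lemma 12.** For each $m$, $\mathbb P(E_m)\ge3/4$.

*Proof.* Fix $v_1,\dots,v_k$. Stop the experiment as soon as a chosen action violates $E_m$, before that round's rewards are observed. Summing over the observed rounds, put
$$s_j=\epsilon^2\sum_t\langle x_{t,j},v_m\rangle^2,\qquad Z_j=\epsilon\sum_t\langle x_{t,j},v_m\rangle y_{t,j},\qquad\xi_j=e^{-s_j/2}\cosh Z_j-1.$$
Then $s_j\le\epsilon^2(T/p^2+49T/p^2)=s$, and so $\xi_j\ge-1/2$.

Let $P$ be the law of the stopped history, with the types averaged out. Let $Q$ be the corresponding law when the types $(m,\pm)$ have parameter zero. Compare both with the experiment in which all parameters are zero. The algorithm's action probabilities cancel in the likelihood ratio, and the types are independent. So the densities of $Q$ and $P$ have the forms
$$\prod_jG_j\qquad\text{and}\qquad\prod_j(G_j+\alpha\xi_j),$$
where $G_j$ is client $j$'s reward likelihood ratio averaged over its type under $Q$. The zero parameter has probability $1-(k-1)\alpha$ under $Q$, so $G_j\ge\max\{1/2,\alpha\}$. Thus $u_j=\alpha\xi_j/G_j\ge-1/2$, and
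$$\mathrm{KL}(Q\|P)=-\sum_j\mathbb E_Q\log(1+u_j)\le\sum_j\mathbb E_Q[u_j^2-u_j].$$

Let $Q_j$ be $Q$ with client $j$'s parameter forced to zero. Then $dQ/dQ_j=G_j$, which gives
$$\mathbb E_Qu_j=\alpha\mathbb E_{Q_j}\xi_j,\qquad\mathbb E_Qu_j^2\le2\alpha^2\mathbb E_{Q_j}\xi_j^2.$$
Under $Q_j$, the variable $\exp(zZ_j-z^2s_j/2)$ has mean one for every real $z$. Add to $Z_j$ a conditionally independent $N(0,s-s_j)$ variable, and call the sum $\tilde Z$. Its moment generating function shows that $\tilde Z\sim N(0,s)$. Moreover, $1+\xi_j$ is the conditional expectation of $e^{-s/2}\cosh\tilde Z$ given the history. Therefore $\mathbb E_{Q_j}\xi_j=0$, and Jensen's inequality gives $\mathbb E_{Q_j}\xi_j^2\le\cosh s-1\le s^2$.

It follows that $\mathrm{KL}(Q\|P)\le2N\alpha^2s^2$. By Pinsker's inequality, $|P(E_m)-Q(E_m)|\le\alpha s\sqrt N\le1/8$.

Now average over $v_1,\dots,v_k$. In the unstopped experiment defining $Q$, the history is independent of $v_m$. At most $Np^2$ arms are pulled more than $T/p^2$ times by some client. So $E_m$ fails there with probability at most $Np^2/p^8\le16/p^2\le1/8$. ∎

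### E.3 Completing the proof

Suppose $N\alpha/2\ge1$. A binomial variable is at least the floor of its mean with probability at least $1/2$. So with probability at least $1/4$, the event $E_m$ holds and at least $\lfloor N\alpha/2\rfloor\ge N\alpha/4$ clients have type $(m,+)$. On $E_m$, each such client has total gap at least
$$\epsilon T(1-7/p)(1-1/p^2)\ge\epsilon T/2=\Omega(\sqrt{sdT}).$$

For (a), take $(k,\alpha)=(1,1)$ if $M\le4$ or $N<16$, which gives at most two clusters. Otherwise take $k=\lfloor\min\{(M-1)/2,\sqrt N\}\rfloor$ and $\alpha=1/(2k)$, which gives at most $2k+1\le M$ clusters. In both cases $N\alpha/2\ge1$, $k\alpha\ge1/2$ and $s=\Omega(\min\{1,M/\sqrt N\})$. Summing over $m$ shows that some instance has
$$R_T=\Omega\Big(N\sqrt{T\min\{d,Md/\sqrt N\}}\Big).$$
Together with (12), this proves (a).

For (b), take $k=1$ and $\alpha=2n/N$, so that $s=\min\{1,\sqrt N/(16n)\}$. Some realization of $v_1$ and the types has at least $n$ clients of type $(1,+)$ and gives $E_1$ conditional probability at least $1/4$. Each of those clients has expected regret at least $\epsilon T/8$. ∎

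## Appendix F. Proof of Theorem 7

**The groups.** We use ball growing, as in Awerbuch and Peleg (1990). To build a family, let $R$ be the set of clients without a home group. Pick $c\in R$, and let $R_l$ be the part of $R$ within distance $4l\epsilon$ of $c$. Take the least $l\ge0$ with $|R_{l+1}|\le2|R_l|$. Then $l\le\log_2N$. The home group of $R_l$ is its $2\epsilon$-neighborhood among all clients. Delete $R_{l+1}$ from $R$ and repeat until $R$ is empty.

The chosen sets $R_l$ are more than $4\epsilon$ apart, so their groups are disjoint. Each group has diameter at most $(8\log_2N+4)\epsilon$. Each family houses at least half of the remaining clients, so $1+\log_2N$ families suffice.

**One pass.** By Lemma 10, the design has at most $4(d+1)$ distinct arms, and the appended coordinate gives $1\le\sum\omega_x\le9$. The average of $u_xu_x^\top$ over $S$ is at most $I/m$. Also $z_j^r=\phi_j+\xi_j^r$, where $\phi_j=V^{1/2}\theta_j$. Given the past, the $\xi_j^r$ are independent and $1$-sub-Gaussian in every direction. By a union bound, all estimates below hold together in all passes with probability at least $1-1/T$.

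Let $\Phi$ and $\Xi_r$ have rows $\phi_j$ and $\xi_j^r$ for $j\in G$. Let $P_*$ be a projection of the same rank as $P$ whose range contains every $\phi_j$. Let $\Pi$ project onto the column space of $\Phi$, which has dimension at most $M$. The choice of $P$ gives
$$\operatorname{tr}\big[(P_*-P)(\Phi+\Xi_1)^\top(\Phi+\Xi_2)\big]\le0.$$
With $F=\|\Phi P^\perp\|_F$, expanding yields
$$F^2\le F\|\Pi(\Xi_1+\Xi_2)\|_F+2M\|\Xi_1^\top\Xi_2\|.$$
In an orthonormal basis, $\Pi\Xi_r$ has at most $Md$ nonzero entries, each sub-Gaussian. Thus $\|\Pi\Xi_r\|_F^2=\tilde O(Md)$. For fixed unit vectors $v,v'$, the quantity $v^\top\Xi_1^\top\Xi_2v'$ is a sum of at most $N$ independent centered subexponential variables. Bernstein's inequality on $1/4$-nets gives $\|\Xi_1^\top\Xi_2\|=\tilde O(\sqrt{Nd}+d)$. Hence $F^2=\tilde O(M\sqrt{Nd}+Md)$.

Put $A(x)=\|\Phi P^\perp u_x\|^2$. The averages of $\|u_x\|^2$, $\|Pu_x\|^2$ and $A(x)$ over $S$ are at most $d/m$, $M/m$ and $F^2/m$. Lemma 11 gives
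$$|\hat A(x)-A(x)|\le A(x)/2+\tilde O(\sqrt N\|u_x\|^2).$$
By Markov's inequality, at least half of $S$ is removed. Each removed arm has $\|Pu_x\|^2\le6M/m$ and $A(x)=\tilde O((F^2+d\sqrt N)/m)$. Now
$$\hat\mu_j(x)-\mu_j(x)=\langle Pu_x,\xi_j^3\rangle-\langle P^\perp u_x,\phi_j\rangle.$$
If $G$ contains $j$'s cluster, the square of the last term is at most $A(x)/n_j$. In that case, for a factor $\iota=\tilde O(1)$,
$$(\hat\mu_j(x)-\mu_j(x))^2\le\iota D_j/m.\tag{13}$$

**The phases.** Call a cluster *accurate* in a phase if all its members satisfy $|g_j-\min\{\mathrm{gap}_j,\kappa\epsilon\}|\le\epsilon$ on every arm. All clusters are accurate in phase $0$.

An accurate cluster has diameter at most $2\epsilon$, so it lies in each member's home group. For each member, $S_j$ contains the optimal arm, and every arm outside $S_j$ has gap greater than $\kappa\epsilon/2$. If $\epsilon\ge16\iota D_j/B$, then (13) bounds the estimation errors by $\epsilon/4$, and the cluster is accurate in the next phase. It is therefore accurate up to and including the first phase $s^*$ with $\epsilon<16\iota D_j/B$.

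By the diameter bound, every arm that client $j$ plays in a phase lies in the set $\{x:g_j(x)\le(\kappa-2)\epsilon\}$. In an accurate phase, these arms have gap at most $\kappa\epsilon$. The update makes the corresponding set of the next phase a subset of $S_j$, so these sets are nested.

A phase lasts $\tilde O(B/\epsilon+d)$ rounds. Each phase before $s^*$ therefore costs $\tilde O(B+d)$. By nesting, all rounds from $s^*$ onward cost at most $16\kappa\iota TD_j/B$. A completed phase lasts at least $B/\epsilon$ rounds, so there are $O(\log(eT))$ phases. This proves the individual bound. If $M^2\le\min\{d,N\}$, then $\sum_jD_j\le NM+3Md\sqrt N=O(ND)$, which gives the total bound.

Each family needs at most $H$ passes. In a pass, each member receives $O(d)$ arm indices and counts, and uploads $O(d)$ reward sums. This gives the communication bounds. Every step takes time polynomial in $N,K,d$ and $T$. ∎

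## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- B. Awerbuch, D. Peleg. Sparse partitions. *FOCS*, 1990.
- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- E. Blaser, C. Li, H. Wang. Federated linear contextual bandits with heterogeneous clients. arXiv:2403.00116, 2024.
- L. Cella, K. Lounici, G. Pacreau, M. Pontil. Multi-task representation learning with stochastic linear bandits. *AISTATS*, 2023.
- W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
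- R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.
- T. Duong, Z. Wang, C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
- D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.
- D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- C. Gentile, S. Li, G. Zappella. Online clustering of bandits. *ICML*, 2014.
- J. Hu, X. Chen, C. Jin, L. Li, L. Wang. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021.
- B. Huang, R. Zhou, L. Yang, S. Diggavi. On the optimal regret of collaborative personalized linear bandits. arXiv:2506.15943, 2025.
- Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
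- W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.
- W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- T. Lattimore, B. Hao. Bandit phase retrieval. *NeurIPS*, 2021.
- C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, C. Szepesvári. Context-lumpable stochastic bandits. *NeurIPS*, 2023.
- Z. Li, M. Liu, X. Dai, J. Lui. Demystifying online clustering of bandits: enhanced exploration under stochastic and smoothed adversarial contexts. *ICLR*, 2025.
- C. Lu, Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
- S. Pal, A. Suggala, K. Shanmugam, P. Jain. Optimal algorithms for latent bandits with cluster structure. *AISTATS*, 2023.
- M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: near-optimal regret with efficient communication. *ICLR*, 2020.
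- J. Yang, W. Hu, J. Lee, S. Du. Impact of representation learning in linear bandits. *ICLR*, 2021.
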